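# Ranks determine normal location-scale and skew-normal scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the copula of a normal location-scale mixture or of a skew-normal scale mixture determines the whole model: the class, the correlation matrix, the skewness vector and the mixing distribution, up to one common scale factor. The mixing distribution is an arbitrary nondegenerate law on $(0,\infty)$, and the bivariate margins of the copula suffice. For normal location-scale mixtures we prove more. The correlation matrix and the skewness vector satisfy a Lipschitz bound in terms of the copula, although the mixing distribution is unknown. They can therefore be estimated from ranks at the parametric rate $n^{-1/2}$. This extends to a skewed class the rate that Kendall's tau provides for elliptical copulas with unknown generator.

## 1. Introduction

A copula model leaves the marginal distributions unrestricted, so inference on its parameters rests on ranks. For elliptical copulas this works very well. The pseudo-correlation $\rho$ and Kendall's tau satisfy $\rho=\sin(\pi\tau/2)$ whatever the generator [11]. Hence $\rho$ is identified, and can be estimated at the rate $n^{-1/2}$, with no knowledge of the margins or of the generator.

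Applications often call for asymmetric dependence, and two constructions are standard. *Normal location-scale mixtures* give the generalized hyperbolic (GH) copulas and the GH skew-$t$ copula [5, 6, 14]. *Skew-normal scale mixtures* give the Azzalini–Capitanio (AC) skew-$t$ copula [3, 16].

Lu [12] derived Kendall's tau and Spearman's rho for both classes. The two coefficients depend on the correlation, the skewness and the mixing distribution together, and they are blind to the sign of the skewness vector. Lu points out that they cannot determine the four parameters of a bivariate skew-$t$ copula, so that further copula moments would be needed. Invertibility is then examined numerically, for a known mixing distribution and one skewness parameter. This leaves a more basic question: does *any* amount of rank information determine these models, and if so, how accurately?

Earlier identification results assume either symmetry or observed margins. For elliptical copulas, Derumigny and Fermanian [7] identify a regular generator when the correlation matrix is not the identity. For the identity matrix they do so among generators whose logarithmic derivative has a prescribed limit. Their arguments start from a correlation matrix already known through Kendall's tau, which is what skewness takes away. When the mixture itself is observed, Korsholm [9] and Belomestny and Panov [4] treat univariate normal variance-mean mixtures with unknown mixing law; see [13] for more general location-scale mixtures. These results do not allow unknown monotone transformations of the coordinates.

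We answer the question in three steps.

* Theorem 1 shows that the bivariate copulas identify every parameter, across both classes at once. No moment, smoothness or tail condition is placed on the mixing law.
* Theorem 2 shows that, for normal location-scale mixtures, errors in the correlation and skewness are bounded by a constant times the uniform error in the copula.
* Theorem 3 gives a rank-based estimator that is consistent in both classes and root-$n$ consistent in the first.

To our knowledge, these are the first such results for the two classes with an unknown mixing distribution.

Section 2 sets up the models. Sections 3, 4 and 5 treat identification, stability and estimation. Section 6 contains concluding remarks, and Section 7 contains all proofs.

Throughout, $\phi$ and $\Phi$ are the standard normal pdf and cdf, $\phi_d(\cdot\,;\Sigma)$ is the pdf of $\mathrm N(0,\Sigma)$, and $=_d$ denotes equality in law. We write $t^-=\max(-t,0)$. A function is *linear* if it is affine and vanishes at zero. Correlation matrices are positive definite. For $d$-dimensional copulas with bivariate margins $C_{ij}$ and $\tilde C_{ij}$, put
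$$\Delta(C,\tilde C)=\max_{i<j}\ \sup_{[0,1]^2}|C_{ij}-\tilde C_{ij}|.$$

## 2. A common form for the two classes

Let $d\ge2$. A *parameter* is a quadruple $\theta=(\mathrm P,\beta,\alpha,F)$. Here $\mathrm P$ is a $d\times d$ correlation matrix, $F$ is a distribution on $(0,\infty)$, and $\beta,\alpha\in\mathbb R^d$, with at least one of $\beta,\alpha$ equal to zero.

**Definition 1.** The copula $C_\theta$ is the copula of
$$X=W\beta+\sqrt W\,Z,\tag{1}$$
where $W\sim F$ is independent of $Z$, and $Z$ has pdf $2\phi_d(z;\mathrm P)\Phi(\alpha^\top z)$. The cdf of $X_i$ is denoted by $G_{\theta,i}$.

The case $\alpha=0$ is the normal location-scale mixture copula $C_{\rm mn}(\mathrm P,\beta,F)$ of [12]. The case $\beta=0$ is the skew-normal scale mixture copula $C_{\rm msn}(\mathrm P,\alpha,F)$. Taking $F$ to be the inverse gamma law $\mathrm{IG}(\nu/2,\nu/2)$ gives the GH and AC skew-$t$ copulas.

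We use the following standard properties of $Z$ [1, Chapter 5]. Put $\delta=\mathrm P\alpha/(1+\alpha^\top\mathrm P\alpha)^{1/2}$. Then $Z=_d(Y\mid Y_0>0)$, where $(Y,Y_0)$ is centred normal with $\operatorname{Cov}Y=\mathrm P$, $\operatorname{Var}Y_0=1$ and $\operatorname{Cov}(Y,Y_0)=\delta$. The pairs $(\mathrm P,\alpha)$ and $(\mathrm P,\delta)$ determine each other, and $\Pr(Z_i>0)=1/2$ if and only if $\delta_i=0$. Each pair $(X_i,X_j)$ is again of the form (1), with the same $F$ and the corresponding entries of $\mathrm P$, $\beta$ and $\delta$.

Multiplying $X$ by $c>0$ leaves the copula unchanged and replaces $\theta$ by
$$\theta^{(c)}=(\mathrm P,\ \beta/c,\ \alpha,\ \text{law of }c^2W).$$
We call $\theta$ *normalized* if $\Pr(|X_1|\le1)=1/2$. Every parameter has exactly one normalized rescaling. Let $\Theta$ be the set of normalized parameters, and $\Theta_{\rm mn}$ the subset with $\alpha=0$. Convergence of parameters means convergence of $(\mathrm P,\beta,\alpha)$ together with weak convergence of $F$ on $(0,\infty)$.

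## 3. Identification of the two copula classes

**Theorem 1.** *Let $\theta$ and $\tilde\theta$ be parameters, and suppose that $F$ is not a point mass. Then $\Delta(C_\theta,C_{\tilde\theta})=0$ if and only if $\tilde\theta=\theta^{(c)}$ for some $c>0$.*

The two parameters need not belong to the same class, and nothing is assumed about $\tilde F$.

**Corollary 1.**

*(i) A copula belongs to both classes if and only if it is a normal scale mixture copula.*

*(ii) The GH skew-$t$ copula determines $(\mathrm P,\beta,\nu)$, and the AC skew-$t$ copula determines $(\mathrm P,\alpha,\nu)$. The only copulas common to the two families are the $t$ copulas.*

**Remark 1.** The assumption on $F$ cannot be dropped. If $F$ is a point mass, then $C_{\rm mn}(\mathrm P,\beta,F)$ is the same Gaussian copula for all $\beta$. Likewise, for $d=2$ and $\rho=0$, every $\alpha=(0,\alpha_2)$ then gives the independence copula.

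The proof recovers the latent scale of one coordinate by sending the other to infinity. This device appears in [7, Proposition 4], where the limit of the score is assumed to exist and is prescribed. Here the score may diverge or oscillate. We show that its upper and lower limits, or its ratios when it diverges, still determine the scale up to an affine map. A Laplace transform argument then recovers the joint law of $(W,X)$.

## 4. Stability for normal location-scale mixture copulas

Identification through the tails gives no useful rate. The next result is proved by a different argument, which works on a bounded region.

**Theorem 2.** *Let $\theta_0=(\mathrm P_0,\beta_0,0,F_0)\in\Theta_{\rm mn}$, where $F_0$ is not a point mass.*

*(i) Suppose $\beta_0\neq0$, and let $R>1$. There are a neighbourhood $U$ of $\theta_0$ in $\Theta_{\rm mn}$ and a constant $K$ such that, for all $\theta,\tilde\theta\in U$,*
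$$\|\mathrm P-\tilde{\mathrm P}\|+\|\beta-\tilde\beta\|+\max_i\sup_{1/R\le|x|\le R}|G_{\theta,i}(x)-G_{\tilde\theta,i}(x)|\le K\,\Delta(C_\theta,C_{\tilde\theta}).\tag{2}$$

*(ii) Suppose $\beta_0=0$. There are a neighbourhood $U$ of $\theta_0$ in $\Theta_{\rm mn}$ and a constant $K$ such that, for all $\theta\in U$,*
$$\|\mathrm P-\mathrm P_0\|+\|\beta\|\le K\,\Delta(C_\theta,C_{\theta_0}).$$

The neighbourhoods are infinite-dimensional. They constrain the mixing distribution only in the weak topology, and so permit arbitrary behaviour near $0$ and $\infty$.

The proof uses a first-order differential equation that the density satisfies for every $F$. We linearize it in the unknown margins and the Euclidean parameters. When $\beta_0\ne0$, the only solutions of the linearized equation turn out to be the infinitesimal rescalings.

## 5. Rank-based estimation

Let $\mathbb C_n$ be the empirical copula of an i.i.d. sample of size $n$ with continuous margins. It depends only on the ranks. Let $\mathcal T$ be either $\Theta$ or $\Theta_{\rm mn}$. For $B\in\mathbb N$, let $\mathcal T_B$ consist of those $\theta\in\mathcal T$ with
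$$\lambda_{\min}(\mathrm P)\ge1/B,\qquad\|\beta\|+\|\alpha\|\le B,\qquad\mathbb E\log(1+|\log W|)\le B.$$
These sets are compact. Let $\hat B$ be the least $B$ for which some $\theta\in\mathcal T_B$ satisfies $\Delta(\mathbb C_n,C_\theta)\le n^{-1/3}$, and choose
$$\hat\theta_n\in\operatorname*{arg\,min}_{\theta\in\mathcal T_{\hat B}}\Delta(\mathbb C_n,C_\theta).$$
If there is no such $B$, let $\hat\theta_n$ be a fixed parameter. Minimum distance estimation for parametric copulas was studied in [15], and the use of an increasing sequence of compact sets goes back to [10].

**Theorem 3.** *Suppose the data have copula $C_{\theta_0}$, where $\theta_0\in\mathcal T$, $F_0$ is not a point mass, and $\int\log(1+|\log w|)\,F_0(\mathrm dw)<\infty$.*

*(i) Almost surely, $\hat\theta_n\to\theta_0$. In particular, if $\theta_0$ has nonzero skewness, then $\hat\theta_n$ eventually lies in the correct class.*

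*(ii) Suppose $\theta_0\in\Theta_{\rm mn}$, and either $\mathcal T=\Theta_{\rm mn}$ or $\beta_0\ne0$. Then*
$$\|\hat{\mathrm P}_n-\mathrm P_0\|+\|\hat\beta_n-\beta_0\|=O_P(n^{-1/2}).$$
*If $\beta_0\ne0$, the latent cdf's $G_{\theta_0,i}$ are estimated at the same rate, uniformly on compact subsets of $\mathbb R\setminus\{0\}$.*

The integrability condition holds for every GH copula, including the skew-$t$ with any $\nu>0$.

**Remark 2.** The rate for $\mathrm P$ cannot be improved in the local minimax sense. Changing one correlation by $t/\sqrt n$ preserves the normalization. It changes the law of $n$ copies of $(W,X)$ by a Kullback–Leibler divergence of order $t^2$.

## 6. Concluding remarks

Skewness destroys the one-to-one link between $\rho$ and Kendall's tau, but the information is still present in the ranks. They determine the correlation, the skewness with its sign, the mixing law and the skewing mechanism. For normal location-scale mixtures, leaving the mixing law unspecified does not even slow the rate.

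Some questions are not settled here. We prove no rate for skew-normal scale mixtures, whose densities do not satisfy the first-order equation behind Theorem 2. We give neither a limit distribution nor an efficient algorithm for $\hat\theta_n$. Finally, our results use the whole bivariate copulas, so they do not decide whether the two-parameter maps to $(\tau,\rho_S)$ studied in [12] are invertible.

## 7. Mathematical proofs

### 7.1. Useful lemmas

In Lemmas 1–5 we take $d=2$ and write $\rho$ for the correlation. Put
$$\kappa=1-\rho^2,\quad Q=x^2-2\rho xy+y^2,\quad p=x-\rho y,\quad q=y-\rho x,\quad\gamma=\mathrm P^{-1}\beta.$$
With $s=w^{-1/2}$, the pdf of (1) is
$$f(x,y)=e^{\gamma_1x+\gamma_2y}\int e^{J(s;x,y)}\mu(\mathrm ds),\qquad J=-\frac{s^2Q}{2\kappa}+\log\Phi\big(s(\alpha_1x+\alpha_2y)\big).\tag{3}$$
The measure $\mu$ has a positive density with respect to the law of $W^{-1/2}$, bounded by a multiple of $s^2$. Thus $f$ is positive and smooth away from the origin, and so are the marginal pdf's.

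Call the model *exceptional in $y$* if $\rho=\alpha_1=0\ne\alpha_2$, and *exceptional in $x$* if $\rho=\alpha_2=0\ne\alpha_1$.

**Lemma 1.** *Let $\ell=\partial_y\log f$. If the model is not exceptional in $y$, exactly one of the following holds as $x\to\infty$.*

*(a) There is a sign $\epsilon$ such that $\epsilon\ell(x,y)\to\infty$ for all $y$, and $\limsup_x\ell(x,y)/\ell(x,y')=1$ whenever $\epsilon(y'-y)>0$.*

*(b) Each of the functions $\liminf_x\ell(x,\cdot)$ and $\limsup_x\ell(x,\cdot)$ is either infinite everywhere or of the form $A-By$ with $B\ge0$. At least one is finite.*

**Proof.** Let $\Pi_{x,y}$ be the probability measure proportional to $e^J\mu$, and write $\mathbb E_{x,y}$ for expectation when $S\sim\Pi_{x,y}$. Then $\ell=\gamma_2+\mathbb E_{x,y}\,\partial_yJ(S;x,y)$.

Let $s_0=\inf\operatorname{supp}\mu$. For $s\ge s'$ and real $z$ we have $\Phi(sz)\le2\Phi(s'z)$, so
$$e^{J(s;x,y)-J(s';x,y)}\le2e^{-(s^2-s'^2)Q/(2\kappa)}.$$
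Since $Q\to\infty$, it follows that
$$\mathbb E_{x,y}\psi(S)\to\psi(s_0)\tag{4}$$
for every continuous $\psi$ on $[0,\infty)$ with $|\psi(s)|\le Ke^{Ks^2}$ for some $K$. The same holds with $\mu$ replaced by $s^2\mu(\mathrm ds)$.

Write $\phi(t)/\Phi(t)=t^-+\lambda(t)$. The function $\lambda$ is bounded and tends to zero as $|t|\to\infty$. Put $\eta=1/\kappa+(\alpha_1^-)^2$ and $\omega=\rho/\kappa+\alpha_1^-\alpha_2$. Uniformly for $x>0$ and bounded $y$,
$$\partial_xJ=-\eta xs^2+O(s+s^2),\qquad\partial_yJ=\omega xs^2+O(s+s^2).\tag{5}$$

*Case $s_0>0$.* If $\omega\ne0$, then $\ell(x,y)/x\to\omega s_0^2$, which gives (a).

Let $\omega=0$. Since the model is not exceptional in $y$, either $\alpha_2=0$ or $\alpha_1\ne0$. For large $x$,
$$\partial_yJ=-Dys^2+\alpha_2s\,\lambda\big(s(\alpha_1x+\alpha_2y)\big),\qquad D=1/\kappa+\alpha_2^2\,1\{\alpha_1<0\}.$$
The expectation of the last term tends to zero, because $S\ge s_0$. Hence $\ell\to\gamma_2-Ds_0^2y$, which gives (b).

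*Case $s_0=0$.* By (4) and (5),
$$\ell(x,y)=\gamma_2+\omega x\,\mathbb E_{x,y}S^2+o(1).$$
If $\omega=0$, this gives (b), so let $\omega\ne0$.

Applying (4) to $\mu$ and to $s^2\mu$ shows the following. If $\Pi_{x,y}$ is multiplied by a factor $e^{O(s+s^2)}$, uniformly in $x$, and renormalized, then its second moment changes by a factor $1+o(1)$.

Put $r=\omega/\eta$ and $m(x)=x\,\mathbb E_{x,0}S^2$. By (5), $J(s;x,y)-J(s;x-ry,0)=O(s+s^2)$. Therefore
$$\ell(x,y)=\gamma_2+(1+o(1))\,\omega\,m(x-ry)+o(1).$$
If $\liminf m<\infty$, then (b) holds with $B=0$.

Suppose finally that $m\to\infty$, and fix $t>0$. By (5),
$$J(s;x+t,0)-J(s;x,0)=-\eta txs^2+O(s+s^2).$$
Reweighting by the decreasing function $e^{-\eta txs^2}$ cannot increase the second moment. Hence $\limsup m(x+t)/m(x)\le1$. A strict inequality would force $m\to0$ along an arithmetic progression. So equality holds, and (a) follows with $\epsilon=\operatorname{sgn}\omega$ and $t=r(y'-y)$. ∎

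If $C_\theta=C_{\tilde\theta}$, put $h=G_{\tilde\theta,1}^{-1}\circ G_{\theta,1}$ and $k=G_{\tilde\theta,2}^{-1}\circ G_{\theta,2}$. These are increasing homeomorphisms of $\mathbb R$, and $(h(X_1),k(X_2))=_d\tilde X$.

**Lemma 2.** *The maps $h$ and $k$ are smooth diffeomorphisms. If neither model is exceptional in $y$, then $k$ is affine. If neither is exceptional in $x$, then $h$ is affine.*

**Proof.** Outside finite sets, $h$ and $k$ are smooth with positive derivatives, and
$$f(x,y)=\tilde f(h(x),k(y))\,h'(x)k'(y).$$
Fix a large $x$. This identity expresses $k'(y)$ as a positive smooth function of $(y,k(y))$. So $k$ is a smooth diffeomorphism, and likewise $h$. For large $x$ we obtain
$$\ell(x,y)=k'(y)\,\tilde\ell(h(x),k(y))+k''(y)/k'(y).\tag{6}$$

Suppose neither model is exceptional in $y$. By (6), the same alternative of Lemma 1 holds for both. In case (a) the signs $\epsilon$ agree. Taking upper limits of ratios in (6) gives $k'(y)/k'(y')=1$, so $k$ is affine.

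In case (b), take a finite upper or lower limit in (6) and integrate. This gives
$$e^{Ay-By^2/2}=\text{const}\cdot e^{\tilde Ak(y)-\tilde Bk(y)^2/2}\,k'(y).$$
The left side is integrable at both ends of $\mathbb R$ if $B>0$, at exactly one end if $B=0\ne A$, and at neither if $A=B=0$. Thus $(A,B)$ and $(\tilde A,\tilde B)$ are of the same type.

In the first case, $k$ is the increasing map between two normal laws. In the second, integration from the integrable end gives $e^{Ay}=\text{const}\cdot e^{\tilde Ak(y)}$. In the third, $k'$ is constant. So $k$ is always affine. The claim for $h$ follows by exchanging coordinates. ∎

In the next lemma, $\tilde X$ has the form (1) with any positive definite matrix $\tilde\Sigma$ in place of $\mathrm P$. This larger family is closed under invertible linear maps.

**Lemma 3.** *Let*
$$X=(\sqrt W Z_1,\ \beta_*W+\sqrt W\,T),\tag{7}$$
*where $W,Z_1,T$ are independent, $Z_1\sim\mathrm N(0,1)$, and $T$ is standard skew-normal. Suppose that at least one of $W,\tilde W$ is nondegenerate, and that $(h(X_1),k(X_2))=_d\tilde X$. Here $h$ is increasing and affine, and $k$ is an increasing smooth diffeomorphism. Then $h$ and $k$ are linear, and for some $c>0$,*
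$$(c^2W,h(X_1),k(X_2))=_d(\tilde W,\tilde X_1,\tilde X_2).\tag{8}$$

**Proof.** We use two elementary facts.

(A) If the characteristic functions of $U$ and $U+\xi$ both have positive real part, then $\xi=0$. Otherwise they would be negatives of each other at $\pi/\xi$. A scale mixture of skew-normal laws with location zero has a characteristic function with positive real part, since the even part of its pdf is a normal scale mixture.

(B) If $Z_1\sim\mathrm N(0,1)$ is independent of $(W,Y)$, then the law of $(\sqrt WZ_1,Y)$ determines that of $(W,Y)$. Indeed, $\mathbb E\,e^{it\sqrt WZ_1}\psi(Y)=\mathbb E\,e^{-t^2W/2}\psi(Y)$ for bounded $\psi$, and Laplace transforms are injective.

By rescaling $\tilde X_1$, and moving a constant factor between $\tilde W$ and $(\tilde\beta,\tilde Z)$, we may assume that $h(x)=x+\xi$ and $\tilde\Sigma_{11}=1$.

*Step 1: $\xi=0$, $\tilde\beta_1=0$ and $\tilde\delta_1=0$.* If $\tilde\beta=0$, then $\xi=0$ by (A). Hence $\Pr(\tilde Z_1>0)=1/2$, so $\tilde\delta_1=0$.

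If $\tilde\alpha=0$, the pdf of $\tilde X_1$ is $e^{\tilde\beta_1x}g_1(x^2)$, where $g_1$ is a Laplace transform. The function $\log g_1$ is strictly convex unless $\tilde W$ is degenerate. Symmetry of the pdf about $\xi$ gives
$$\log g_1((x+2\xi)^2)-\log g_1(x^2)=-2\tilde\beta_1(x+\xi).$$
If $\xi\ne0$, all these chords of $\log g_1$ have slope $-\tilde\beta_1/(2\xi)$, so $\tilde W$ is degenerate. Then $X_1$ is normal, and $W$ is degenerate by (B), a contradiction. Hence $\xi=0$, and then $\tilde\beta_1=0$.

*Step 2: conditioning on $W$.* Since $\tilde\delta_1=0$, the representation in Section 2 gives $\tilde Z_2=r\tilde Z_1+\tilde T$ for some $r$. Here $\tilde Z_1\sim\mathrm N(0,1)$ is independent of $\tilde T$, which is skew-normal with location zero.

The conditional law of $\tilde X_2-r\tilde X_1$ given $\tilde X_1=x$ is even in $x$. By (7), so is the conditional law of $\tilde X_2$. The latter is therefore invariant under translation by $2rx$, which forces $r=0$. Now (B) gives $(W,k(X_2))=_d(\tilde W,\tilde X_2)$, and (8) follows.

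*Step 3: $k$ is linear.* Let $k_0$ be the increasing map carrying $T$ to $\tilde T$. By Step 2, for $F$-almost every $w$,
$$k(\beta_*w+\sqrt w\,t)=\tilde\beta_2w+\sqrt w\,k_0(t)\qquad(t\in\mathbb R).$$
Thus $k'(\beta_*w+\sqrt w\,t)=k_0'(t)$ for at least two values of $w$. So $k'$ is invariant under an affine contraction of $\mathbb R$, and by continuity it is a constant $k_1$.

The last display now says that $\tilde T$ is distributed as $k_1T+\{(k_1\beta_*-\tilde\beta_2)w+k(0)\}/\sqrt w$. By (A), the expression in braces vanishes for two values of $w$. Hence $k(0)=0$. ∎

For the remaining lemmas, let $\alpha=0$ and let $F$ be nondegenerate. Then (3) reads $f=e^{\gamma_1x+\gamma_2y}g(Q)$. The function $g$ is the Laplace transform of a nondegenerate measure on $(0,\infty)$, and it is integrable near $0$. Consequently
$$\Gamma=2g'/g\quad\text{is analytic on }(0,\infty),\qquad\Gamma<0,\qquad\Gamma'>0.\tag{9}$$

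**Lemma 4.** *Let $H=-1/\Gamma$. Let $a,b$ be even and $u,v$ odd analytic functions near $0$. If*
$$a(x)\,p+b(y)\,q=H(Q)\{u(x)+v(y)\}\tag{10}$$
*in a punctured neighbourhood of the origin, then $a=b=0$.*

**Proof.** The function $H$ is positive and strictly increasing. If $\rho=0$, the part of (10) that is odd in $x$ is $xa(x)=H(x^2+y^2)u(x)$. So $u=a=0$, and likewise $b=0$.

Let $\rho\ne0$. Exchanging $x$ and $y$ maps solutions to solutions. It therefore suffices to treat $(b,v)=\pm(a,u)$. The substitution $(y,\rho)\mapsto(-y,-\rho)$ turns the minus case into the plus case. So assume $b=a\not\equiv0$ and $v=u$. Setting $y=x$ and $y=0$ gives
$$(1-\rho)\,xa(x)=H(2(1-\rho)x^2)\,u(x),\qquad x\{a(x)-\rho a(0)\}=H(x^2)\,u(x).\tag{11}$$
The first identity shows that $u\not\equiv0$ and that $H$ extends meromorphically to $0$. Being bounded there, it is analytic: $H(Q)=\sum_{j\ge0}H_jQ^j$.

We claim that $H_1>0$. If $H_0=H_1=0$, then $-g'/g\ge\text{const}/Q^2$ near $0$, and $g$ is not integrable. If $H_0>0$, then $g(0+)<\infty$, so $g$ is the Laplace transform of a finite measure. In that case $\Gamma'(0+)/2$ is the variance of the normalized measure, which is positive. This proves the claim.

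If $a(0)=0$, then (11) gives $(1-\rho)H(x^2)=H(2(1-\rho)x^2)$, contradicting $H_1>0$. So $a(0)\ne0$, and $H_0u'(0)=(1-\rho)a(0)\ne0$.

We now compare Taylor coefficients. After rescaling the variables and functions, assume $H_0=H_1=1$ and $u(x)=x+u_3x^3+u_5x^5+\cdots$. Put $\sigma=-2\rho$, so that $0<|\sigma|<2$. Let $c_{ij}$ be the coefficient of $x^iy^j$ on the right of (10). The form of the left side requires
$$c_{2j,1}=\tfrac\sigma2\,c_{2j+1,0}\quad(j\ge1),\qquad c_{ij}=0\quad(i,j\ge2).$$

In degree three, $1+\sigma=\frac\sigma2(u_3+1)$, so $u_3=(2+\sigma)/\sigma\ne0$. In degree five,
$$u_3+(\sigma^2+2\sigma+2)H_2=0,\qquad\sigma u_3+(1+2\sigma)H_2=\tfrac\sigma2(u_5+u_3+H_2).$$
Hence $H_2\ne0$ and $u_5=(1-\sigma^2)u_3H_2$. In degree seven,
$$\begin{aligned}0=c_{52}&=u_5+(\sigma^2+2)u_3H_2+3(\sigma^2+\sigma+1)H_3=3\{u_3H_2+(\sigma^2+\sigma+1)H_3\},\\0=c_{43}&=(2\sigma+1)u_3H_2+(\sigma^3+3\sigma^2+6\sigma+3)H_3.\end{aligned}$$
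Since $u_3H_2\ne0$, the determinant of this system vanishes:
$$0=(2\sigma+1)(\sigma^2+\sigma+1)-(\sigma^3+3\sigma^2+6\sigma+3)=(\sigma+1)^2(\sigma-2).$$

Thus $\rho=1/2$. Then (11) gives $a\equiv a(0)$, and (10) says that $(x+y)\Gamma(Q)$ is a function of $x$ plus a function of $y$. For $Q=x^2-xy+y^2$,
$$\partial_x\partial_y\{(x+y)\Gamma(Q)\}=(x+y)\,\Gamma''(Q)\,\partial_xQ\,\partial_yQ.$$
So $\Gamma''=0$ near $0$, and hence on $(0,\infty)$. An affine function cannot satisfy (9). ∎

Fix $R>1$ and let $\Lambda=\{x:1/R\le|x|\le R\}$, with interior $\Lambda^\circ$. The linearized equation has as unknowns two functions $a(x),b(y)$, a number $\dot\rho$ and a vector $\dot\gamma\in\mathbb R^2$. With
$$u=a'+\gamma_1a+\dot\gamma_1x,\qquad v=b'+\gamma_2b+\dot\gamma_2y,$$
it reads
$$q\,u'-p\,v'+\Gamma(Q)\big\{pq\,(a'-b')+\kappa(ya-xb)+\dot\rho\,(x^2-y^2)\big\}=0.\tag{12}$$
Rescaling the model corresponds to the solutions
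$$a(x)=tx,\quad b(y)=ty,\quad\dot\rho=0,\quad\dot\gamma=-t\gamma\qquad(t\in\mathbb R).\tag{13}$$

**Lemma 5.** *Let $a,b$ be analytic on $\Lambda^\circ$, and suppose that (12) holds on $\Lambda^\circ\times\Lambda^\circ$.*

*(i) The functions $a$ and $b$ are odd, $\gamma_1a(x)+\dot\gamma_1x=0$, and $\gamma_2b(y)+\dot\gamma_2y=0$.*

*(ii) If $a$ or $b$ is linear, then the solution is of the form (13).*

**Proof.** Assume first that $a,b$ are analytic on $(-R,R)$. By the identity theorem, (12) then holds on $(-R,R)^2\setminus\{0\}$.

The vector field $q\,\partial_x-p\,\partial_y$ is tangent to the level ellipses of $Q$. Applying it to $u+v+\Gamma(Q)(ap+bq-\dot\rho xy)$ gives the left side of (12). So, near the origin,
$$u(x)+v(y)+\Gamma(Q)\{a(x)p+b(y)q-\dot\rho xy\}=A(Q)\tag{14}$$
for some function $A$.

Take the part of (14) that is odd under $(x,y)\mapsto(-x,-y)$. This is (10) for the even parts of $a,b$ and the odd parts of $u,v$. By Lemma 4, $a$ and $b$ are odd. The odd parts of $u,v$ then vanish too. They are $\gamma_1a+\dot\gamma_1x$ and $\gamma_2b+\dot\gamma_2y$, which proves (i).

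For (ii), suppose that $a$ is linear; the other case is symmetric. Subtracting (13), assume $a=0$. By (i), $\dot\gamma_1=0$ and $u=0$. Then (14) becomes
$$v(y)+\Gamma(Q)\{yb(y)-x(\rho b(y)+\dot\rho y)\}=A(Q).$$
The map $x\mapsto2\rho y-x$ preserves $Q$, so $\rho b(y)+\dot\rho y=0$. Setting $y=0$ shows that $A$ is constant. Thus $\Gamma(Q)\,yb(y)$ does not depend on $x$, and $b=0$. It follows that $\dot\rho=0$ and, by (i), $\dot\gamma_2=0$.

For the general case, fix $y_0\in\Lambda^\circ$ with $y_0>|\rho|R$. At $y=y_0$, (12) is a linear second-order differential equation for $a$. Its coefficients are analytic on $(-R,R)$, and its leading coefficient $y_0-\rho x$ is positive. So the restrictions $a_\pm$ of $a$ to the two components of $\Lambda^\circ$ extend analytically to $(-R,R)$. The same holds for $b_\pm$.

Every choice of extensions satisfies (12), by the identity theorem. By linearity, $(a_+-a_-,0,0,0)$ is a solution, so $a_+=a_-$ by the case of (ii) already proved. Likewise $b_+=b_-$, and the first part of the proof applies. ∎

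The last lemma connects (12) with the copula. We return to general $d$. For $\theta,\tilde\theta\in\Theta_{\rm mn}$, let $h_i=G_{\tilde\theta,i}^{-1}\circ G_{\theta,i}$ and
$$M(\theta,\tilde\theta)=\|\tilde{\mathrm P}-\mathrm P\|+\|\tilde\beta-\beta\|+\sum_i\sup_{x\in\Lambda}|h_i(x)-x|.$$

**Lemma 6.** *Let $\theta_n,\tilde\theta_n\to\theta_0$ in $\Theta_{\rm mn}$. Suppose that $M_n=M(\theta_n,\tilde\theta_n)>0$ and $\Delta(C_{\theta_n},C_{\tilde\theta_n})=o(M_n)$. Then, along a subsequence,*
$$\frac{\tilde{\mathrm P}_n-\mathrm P_n}{M_n}\to\dot{\mathrm P},\qquad\frac{\tilde\beta_n-\beta_n}{M_n}\to\dot\beta,\qquad\frac{h_{n,i}-\mathrm{id}}{M_n}\to a_i\ \text{ uniformly on }\Lambda.$$
*The limits are not all zero, and each $a_i$ is analytic on $\Lambda^\circ$. For every pair $i\ne j$, equation (12) for the $(i,j)$ margin of $\theta_0$ holds with $(a,b,\dot\rho)=(a_i,a_j,\dot{\mathrm P}_{ij})$. Here $\dot\gamma$ is the derivative, in the direction $(\dot{\mathrm P},\dot\beta)$, of the vector $\gamma$ of that margin.*

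**Proof.** Consider the univariate and bivariate normal kernels given $W=w$. They and their spatial derivatives are bounded and continuous in $w\in(0,\infty)$, locally uniformly in $(\mathrm P,\beta)$ and in the nonzero spatial argument. Hence the corresponding pdf's converge with all derivatives, locally uniformly away from the origin. In particular, $h_{n,i}\to\mathrm{id}$ in $C^\infty(\Lambda)$.

*Step 1: an exact identity.* Fix a pair of coordinates, with pdf's $f_n,\tilde f_n$ and marginal maps $h_n,k_n$. For given $(h,k,\rho,\gamma)$, define
$$\mathcal D\psi=-(k-\rho h)\Big\{\frac{\partial_x\psi}{h'}-\Big(\frac{h''}{h'^2}+\gamma_1\Big)\psi\Big\}+(h-\rho k)\Big\{\frac{\partial_y\psi}{k'}-\Big(\frac{k''}{k'^2}+\gamma_2\Big)\psi\Big\}.$$
Every pdf $f=e^{\gamma_1x+\gamma_2y}g(Q)$ satisfies
$$q(\partial_xf-\gamma_1f)=p(\partial_yf-\gamma_2f).$$
By the chain rule, $\mathcal D$ therefore annihilates $f(h,k)h'k'$, whatever the mixing law.

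Let $\mathcal D_n$ correspond to $(\mathrm{id},\mathrm{id},\rho_n,\gamma_n)$, and $\tilde{\mathcal D}_n$ to $(h_n,k_n,\tilde\rho_n,\tilde\gamma_n)$. Let $E_n(x,y)$ be the difference of the bivariate margins of $C_{\tilde\theta_n}$ and $C_{\theta_n}$, evaluated at $(G_{\theta_n,i}(x),G_{\theta_n,j}(y))$. Then $\sup|E_n|=o(M_n)$. In the sense of distributions on $\Lambda^\circ\times\Lambda^\circ$,
$$\tilde f_n(h_n,k_n)h_n'k_n'=f_n+\partial_x\partial_yE_n.$$
Consequently,
$$\frac{(\tilde{\mathcal D}_n-\mathcal D_n)f_n}{M_nf_n}=-\frac{\tilde{\mathcal D}_n\,\partial_x\partial_yE_n}{M_nf_n}.\tag{15}$$

Put $a_n=(h_n-\mathrm{id})/M_n$ and $b_n=(k_n-\mathrm{id})/M_n$. Both are bounded by one on $\Lambda$. Apply the fundamental theorem of calculus in the arguments $(h,h',h'',k,k',k'',\rho,\gamma)$ of $\mathcal D$. This writes the left side of (15) as a linear expression in
$$a_n,\ a_n',\ a_n'',\ b_n,\ b_n',\ b_n'',\ (\tilde\rho_n-\rho_n)/M_n,\ (\tilde\gamma_n-\gamma_n)/M_n.$$
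Its coefficients converge in $C^\infty(\Lambda^2)$ to those of the first variation at $\theta_0$. Since $\nabla\log f=\gamma+\Gamma(Q)(p,q)$, that variation is
$$-(b-\rho a-\dot\rho x)\Gamma p+q(u'+\Gamma pa')+(a-\rho b-\dot\rho y)\Gamma q-p(v'+\Gamma qb').$$
This equals the left side of (12).

*Step 2: compactness.* Choose a smooth $\chi\ge0$, not identically zero, with compact support in $\Lambda^\circ\cap(|\rho|R,R)$. Multiply (15) by $\chi(y)$, integrate in $y$, and remove all $y$-derivatives from $b_n$ and $E_n$ by parts.

The coefficient $A_n(x)$ of $a_n''$ converges smoothly to $\int q\chi\,\mathrm dy$, which is positive on $\Lambda$. On the right, at most two $x$-derivatives fall on $E_n$. In divergence form the resulting identity is
$$(A_na_n-e_n)''=\varphi_n'+\psi_n,$$
where $e_n\to0$ uniformly and $\varphi_n,\psi_n$ are uniformly bounded functions.

Integrate twice on a component of $\Lambda$. Then $A_na_n-e_n$ is a uniformly Lipschitz, uniformly bounded function plus an affine function. The affine part is bounded because $A_na_n-e_n$ is. By the Arzelà–Ascoli theorem, $a_n$ has a uniformly convergent subsequence. Do this for every coordinate, and pass to a subsequence along which the Euclidean quotients converge as well. The norms of the limits sum to one.

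*Step 3: the limit.* The right side of (15) tends to zero in distributions, so (12) holds in distributions. Integrating it against $\chi(y)$ gives a linear differential equation for $a$. Its coefficients and right side are analytic, and its leading coefficient is positive. So $a$ is analytic on $\Lambda^\circ$. The same is true of $b$, and (12) holds pointwise. ∎

### 7.2. Proofs of the results in Section 3

**Proof of Theorem 1.** Rescaling preserves the copula, so only the converse needs proof. First let $d=2$. We use only that one of $F,\tilde F$ is nondegenerate, which is symmetric in the two models. We show that $h,k$ are linear and that (8) holds.

Suppose neither model is exceptional in either variable. By Lemma 2, $\tilde X=_dDX+\xi$ for a positive diagonal matrix $D$ and a vector $\xi$. Choose $L=O\mathrm P^{-1/2}$, where the rotation $O$ aligns the skewness vector of $LX$ with the second axis. This is the canonical form of [2]. Then $LX$ has the form (7), and
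$$LD^{-1}\tilde X=_dLX+LD^{-1}\xi.$$
Lemma 3, applied to these two vectors, gives $\xi=0$. Undoing the linear map gives (8).

Otherwise, after exchanging models or coordinates, assume that $\theta$ is exceptional in $y$. Then $X$ has the form (7), with $\beta_*=0$ and with $T$ having nonzero median. Also, $\theta$ is not exceptional in $x$. If $\tilde\theta$ is not exceptional in $x$ either, then $h$ is affine by Lemma 2, and Lemma 3 applies directly.

It remains to exclude the case where $\tilde\theta$ is exceptional in $x$. In that case $\{\tilde X_2\le0\}$ has probability $1/2$ and is independent of $\tilde X_1$. So $\{X_2\le k^{-1}(0)\}$ has probability $1/2$ and is independent of $X_1$. By fact (B) in the proof of Lemma 3, it is independent of $W$. Thus $k^{-1}(0)/\sqrt w$ is the median of $T$ for $F$-almost every $w$, and $F$ is degenerate. By symmetry so is $\tilde F$, a contradiction.

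We have shown that $(c^2W,DX)=_d(\tilde W,\tilde X)$ for a positive diagonal $D$. Conditioning on $W=w$ gives
$$DZ+\sqrt w\,(D\beta-c^2\tilde\beta)=_dc\tilde Z$$
for at least two values of $w$. Hence $D\beta=c^2\tilde\beta$ and $DZ=_dc\tilde Z$. The even parts of the two pdf's give $D\mathrm PD=c^2\tilde{\mathrm P}$. So $D=cI$ and $\tilde{\mathrm P}=\mathrm P$, and then $\tilde\alpha=\alpha$ and $\tilde\beta=\beta/c$.

For general $d$, apply this to every pair of coordinates. The constant $c$ is the same for all pairs, because $c^2W=_d\tilde W$ determines it. Thus $\tilde{\mathrm P}=\mathrm P$, $\tilde\beta=\beta/c$ and $\tilde\delta=\delta$. Hence $\tilde\theta=\theta^{(c)}$. ∎

**Proof of Corollary 1.** Suppose $C_{\rm mn}(\mathrm P,\beta,F)=C_{\rm msn}(\tilde{\mathrm P},\tilde\alpha,\tilde F)$. If $F$ is degenerate, the copula is Gaussian. Otherwise Theorem 1 gives $\beta=\tilde\alpha=0$. The converse in (i) is immediate. For (ii), if $W\sim\mathrm{IG}(\nu/2,\nu/2)$, then $c^2W\sim\mathrm{IG}(\nu/2,c^2\nu/2)$. This equals $\mathrm{IG}(\tilde\nu/2,\tilde\nu/2)$ only if $\tilde\nu=\nu$ and $c=1$. ∎

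### 7.3. Proofs of the results in Section 4

Near $\theta_0$, the marginal pdf's are uniformly bounded on a neighbourhood of $\Lambda$. Since $G_{\theta,i}=G_{\tilde\theta,i}\circ h_i$, this gives
$$\sup_\Lambda|G_{\theta,i}-G_{\tilde\theta,i}|=O\big(M(\theta,\tilde\theta)\big).\tag{16}$$

**Proof of Theorem 2 (i).** Suppose (2) fails. By (16), there are sequences as in Lemma 6, with a nonzero limit $(\dot{\mathrm P},\dot\beta,a_1,\dots,a_d)$.

Choose $i$ with $\beta_{0,i}\ne0$. For every $j\ne i$, the $(i,j)$ margin has $\gamma\ne0$. By Lemma 5 (i), one of $a_i,a_j$ is linear. By Lemma 5 (ii), both equal $t\cdot\mathrm{id}$. The value of $t$ is determined by $a_i$, so it is common to all coordinates.

Since $\theta_n$ and $\tilde\theta_n$ are both normalized,
$$G_{\tilde\theta_n,1}(h_{n,1}(1))-G_{\tilde\theta_n,1}(1)=G_{\tilde\theta_n,1}(h_{n,1}(-1))-G_{\tilde\theta_n,1}(-1).$$
Divide by $M_n$ and pass to the limit. This gives $t\,G_{\theta_0,1}'(1)=-t\,G_{\theta_0,1}'(-1)$, so $t=0$. Lemma 5 (ii), now applied to every pair, gives $\dot\rho=0$ and $\dot\gamma=0$. Hence $\dot{\mathrm P}=0$ and $\dot\beta=0$, a contradiction. ∎

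**Proof of Theorem 2 (ii).** Write $\varepsilon=\Delta(C_\theta,C_{\theta_0})$ and take $R=2$. Let $\theta^-=(\mathrm P,-\beta,0,F)$ be the parameter of $-X$, which is also normalized. Its copula is the survival copula of $C_\theta$, while $C_{\theta_0}$ is its own survival copula. Hence $\Delta(C_\theta,C_{\theta^-})\le2\varepsilon$.

We claim that
$$M(\theta,\theta^-)=O(\varepsilon)\qquad\text{as }\theta\to\theta_0.\tag{17}$$
Otherwise Lemma 6 applies with $\tilde\theta_n=\theta_n^-$, and gives a nonzero limit with $\dot{\mathrm P}=0$.

Since $G_{\theta^-,i}(x)=1-G_{\theta,i}(-x)$, we have $h_{n,i}(-h_{n,i}(x))=-x$. So $h_{n,i}-\mathrm{id}$ takes the same value at $x$ and at $-h_{n,i}(x)$, and the limit $a_i$ is even. By Lemma 5 (i) it is also odd, so it vanishes. The same lemma gives $\dot\gamma=0$ for every pair, so $\dot\beta=0$. This contradiction proves (17). In particular, $\|\beta\|=O(\varepsilon)$.

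Write $G_i=G_{\theta,i}$. The marginal pdf satisfies $G_i'(-x)=e^{-2\beta_ix}G_i'(x)$, an identity also used in [4]. Together with (16) and (17), it gives
$$1-2G_i(0)=\{G_{\theta^-,i}(1)-G_i(1)\}+\int_0^1(1-e^{-2\beta_ix})G_i'(x)\,\mathrm dx=O(\varepsilon).$$

By [12, Theorem 1], Kendall's tau of $(X_i,X_j)$ is
$$\tau_{ij}=4\,\mathbb E\,\Phi_2(\beta_iV,\beta_jV;\mathrm P_{ij})-1,\qquad V=\frac{W^\star-W}{\sqrt{W^\star+W}}.$$
Here $W^\star$ is an independent copy of $W$, and $\Phi_2(\cdot,\cdot\,;\rho)$ is the standard bivariate normal cdf with correlation $\rho$. Since $|V|\le\max(\sqrt W,\sqrt{W^\star})$,
$$\mathbb E\,|\Phi(\beta_iV)-\tfrac12|\le2\,\mathbb E\,|\Phi(\beta_i\sqrt W)-\tfrac12|=|1-2G_i(0)|.$$
Also $|\Phi_2(x,y;\rho)-\Phi_2(0,0;\rho)|\le|\Phi(x)-\frac12|+|\Phi(y)-\frac12|$. Therefore
$$\tau_{ij}=\tfrac2\pi\arcsin\mathrm P_{ij}+O(\varepsilon).$$

On the other hand, any two bivariate copulas satisfy $\tau(C)-\tau(\tilde C)=4\int(C-\tilde C)\,\mathrm d(C+\tilde C)$. So $|\tau_{ij}-\frac2\pi\arcsin\mathrm P_{0,ij}|\le8\varepsilon$. Comparing the two estimates gives $\|\mathrm P-\mathrm P_0\|=O(\varepsilon)$. ∎

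### 7.4. Proofs of the results in Section 5

**Proof of Theorem 3.** Convergence of parameters implies weak convergence of $X$. The margins are continuous, so the marginal cdf's and the copulas converge uniformly. Thus $\theta\mapsto C_\theta$ is continuous, and normalization is preserved in the limit. The function $\log(1+|\log w|)$ tends to infinity at $0$ and at $\infty$. By Prokhorov's theorem and Fatou's lemma, $\mathcal T_B$ is compact. For each $n$ there are only finitely many rank configurations, so $\hat\theta_n$ can be chosen measurable.

Copulas are Lipschitz. Hence $\Delta(\mathbb C_n,C_{\theta_0})$ is bounded by a multiple of the uniform error of the empirical cdf, plus $O(1/n)$. Kiefer's inequality [8] bounds the probability that this error exceeds $t$ by $K_1e^{-K_2nt^2}$, with positive constants depending only on $d$. Therefore
$$\Delta(\mathbb C_n,C_{\theta_0})=O_P(n^{-1/2}),\qquad\Delta(\mathbb C_n,C_{\theta_0})=o(n^{-1/3})\quad\text{almost surely}.$$

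Let $B_0$ be the least $B$ with $\theta_0\in\mathcal T_B$. By Theorem 1 and compactness, $C_{\theta_0}$ is at a positive $\Delta$-distance from the copulas indexed by any $\mathcal T_B$ with $B<B_0$. So, almost surely, $\hat B=B_0$ for all large $n$. For such $n$,
$$\Delta(C_{\hat\theta_n},C_{\theta_0})\le2\Delta(\mathbb C_n,C_{\theta_0}).\tag{18}$$
Every limit point of $\hat\theta_n$ in $\mathcal T_{B_0}$ has the same bivariate copulas as $\theta_0$. By Theorem 1 it equals $\theta_0$. This proves (i).

Under the assumptions of (ii), $\hat\theta_n$ eventually lies in $\Theta_{\rm mn}$, and hence in the neighbourhood $U$ of Theorem 2. That theorem and (18) give the stated rates. ∎
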